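# Layer Normalization Makes Transformer Oversmoothing Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer oversmooths when its tokens become indistinguishable with depth. Dovonon, Bronstein and Kusner showed that, for a repeated layer with fixed attention and no normalization, the eigenvalues of the attention and weight matrices govern when this happens. They asked for convergence rates and for an extension to layer normalization, possibly under symmetry assumptions. How far can such an extension go? We construct one fixed Pre-LN layer, with one head and no feed-forward network, for which no algorithm can tell which inputs oversmooth. No computable function bounds the depth at which they do. The attention matrix is positive, doubly stochastic and arbitrarily close to uniform. Without normalization, the same layer oversmooths almost every input exponentially fast. The result holds on open balls of inputs, at every width $d\ge3$, and for every value of the normalization constant $\epsilon$. A second construction, for $\epsilon=0$, gives undecidability with symmetric attention and identity weights.

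## 1 Introduction

Repeated self-attention tends to make tokens alike (Dong et al., 2021; Wang et al., 2022). Dovonon et al. (2024) showed that the weights can reverse this tendency. They fix an attention matrix $A$ and a value-projection matrix $H$, repeat the resulting residual layer, and read its limiting behavior from a dominating eigenvalue. A positive spectrum for $H$ gives smoothing, while a spectrum in $[-1,0)$ gives sharpening. Their experiments indicate that layer normalization interferes with this rule. They close by asking for rates and for a theory that includes normalization, and they suggest symmetric $A$ and $H$ as a condition that might make one possible.

Is there a criterion, spectral or otherwise, that says which inputs a normalized layer oversmooths? We prove that there is no computable one. With Pre-LN normalization as the only addition to their update, we show that: (a) oversmoothing is undecidable for one fixed layer, even on inputs whose behavior is stable under perturbation; (b) the depth needed to oversmooth has no computable bound; and (c) the problem remains undecidable when $A$ is symmetric and $H=I$. In every case the eigenvalues of $A$ other than $1$ can be as small as we like, so no spectral gap is large enough to rule these examples out.

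## 2 Background & Related Work

### 2.1 The Normalized Update

Let the rows of $X_\ell\in\mathbb R^{n\times d}$ be the tokens at layer $\ell$, and let $A$ be entrywise positive and row-stochastic. Dovonon et al. study

$$X_{\ell+1}=X_\ell+AX_\ell H^\top. \tag{1}$$

We study its Pre-LN version,

$$X_{\ell+1}=X_\ell+A\,\mathsf{LN}(X_\ell)H^\top,\qquad \mathsf{LN}(x)=\frac{Px}{\sqrt{\|Px\|^2+\epsilon}}, \tag{2}$$

where $\mathsf{LN}$ acts on each row and $\epsilon\ge0$. We set $\mathsf{LN}(x)=0$ if the denominator vanishes. For LayerNorm, $P=I-\frac1d\mathbf 1\mathbf 1^\top$. For RMSNorm, $P=I$. Our results cover both. The normalization weights and the usual factor $\sqrt d$ are absorbed into $H$ and $\epsilon$, and there is no bias. Any such $A$ is a softmax attention map with zero queries and position biases $\log a_{ij}$.

### 2.2 When Does an Input Oversmooth?

Let $J=\frac1n\mathbf 1\mathbf 1^\top$ denote uniform attention. The ratio of high to low frequencies in $X$ is

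$$\mathcal R(X)=\|(I-J)X\|_2\,/\,\|JX\|_2,$$

taken to be $\infty$ if $JX=0$.

**Definition 1 (Input Convergence).** The input $X_0$ has input convergence if $\mathcal R(X_\ell)\to0$.

**Definition 2 (Angle Convergence).** The input $X_0$ has angle convergence if the average cosine between distinct rows of $X_\ell$ tends to $1$.

These are the first two measures used by Dovonon et al. We apply them to one input at a time, because even under (1) a null set of inputs can miss the dominating eigenvector.

### 2.3 The Theory of Normalized Attention

**Convergence.** Wu et al. (2024) show that LayerNorm permits collapse for some value matrices and high-rank equilibria for others. Karagodin et al. (2025) prove almost sure synchronization for a continuous-time Pre-LN model with identity weights and sufficiently sharp attention. Li and Altafini (2026) determine which consensus states of a Post-LN update are locally stable. Súkeník et al. (2026) construct value matrices that avoid oversmoothing even under uniform attention. These works give sufficient conditions and examples. Our results limit what any general criterion can achieve.

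**Computation.** Known constructions of universal Transformers use input-dependent attention and feed-forward networks (Pérez et al., 2021; Giannou et al., 2023). Ni et al. (2024) show that normalization is itself an expressive nonlinearity between freely chosen linear layers. Universality is also known for sigmoidal networks with signed weights (Kilian and Siegelmann, 1996) and for piecewise constant vector fields (Asarin et al., 1995). The closest result for averaging dynamics is due to Chazelle (2012), whose agents compute by changing their communication graph with the state. In (2) the graph never changes and all its weights are positive and nearly equal. We know of no earlier undecidability result in this setting.

## 3 Can Oversmoothing Be Predicted?

### 3.1 Preliminaries

A two-counter machine has finitely many states and two nonnegative integer counters. Each step changes the state, and changes each counter by at most one, according to the current state and to which counters are zero. We use one external result: there is such a machine $\mathcal M$ for which it is undecidable, given $k\in\mathbb N$, whether $\mathcal M$ halts from counters $(k,0)$ (Minsky, 1967, Chapter 14).

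Our first construction uses a head of dimension one.

**Assumption 1.** The matrix $H$ is rational and $H=uv^\top$, where $\|u\|=1$, $Pu=u$, $h:=v^\top u>0$, and $Pv$ is not a multiple of $u$.

An example is $H=(1,-1,0)^\top(1,0,-1)$, padded with zeros to any width $d\ge3$. It is diagonalizable with eigenvalues $0$ and $1$, so it belongs to the smoothing parameterization of Dovonon et al. Without normalization, these weights behave as their theory predicts.

**Proposition 1.** *Let $H$ satisfy Assumption 1, let $E^2=E$ and $E\mathbf 1=E^\top\mathbf 1=0$, and let $0<\delta<1$. Then $A=J+\delta E$ is diagonalizable with eigenvalues in $\{0,\delta,1\}$. Under (1), every input with $\mathbf 1^\top X_0v\ne0$ satisfies*

$$\mathcal R(X_\ell)=O\Big(\Big(\frac{1+\delta h}{1+h}\Big)^{\ell}\Big).$$

All proofs are in the Appendix.

### 3.2 The Response of a Token

Write $Pv=hu+b$, so that $b\ne0$ and $b\perp u$.

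**Lemma 1.** *Under Assumption 1, write token $i$ as $\xi_iu+z_i$ with $z_i\perp u$. The update (2) leaves $z_i$ fixed and sends $\xi$ to $\xi+hAs$, where*

$$s_i=\varphi_i(\xi_i):=\frac{\xi_i+\beta_i}{\sqrt{\xi_i^2+\rho_i^2}},\qquad \beta_i=\frac{b^\top z_i}{h},\qquad \rho_i=\sqrt{\|Pz_i\|^2+\epsilon}.$$

Far from the origin, the response $\varphi_i$ is close to the sign function. When $\beta_i>0$, it first rises above $1$ and then decreases to $1$. Tokens on the decreasing branch supply negative feedback, although $A$ and $h$ are positive. We use them to hold the mean token in place while the small term $\delta E$ runs a computation. If the computation halts, these tokens are pushed over the peak of their response, and the whole sequence collapses.

### 3.3 Undecidability

**Theorem 1.** *Fix $H$ satisfying Assumption 1 and any $\epsilon\ge0$. There exist $n$, a rational $n\times n$ matrix $E$ with $E^2=E$ and $E\mathbf 1=E^\top\mathbf 1=0$, and $\delta_0\in(0,1)$ with the following property.*

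*For each rational $\delta\in(0,\delta_0]$, the matrix $A=J+\delta E$ is positive, and there is a computable sequence of rational inputs $X^{(k)}$ such that, whenever each row of $X_0$ is within distance $1$ of the corresponding row of $X^{(k)}$, the update (2) behaves as follows.*

1. *If $\mathcal M$ halts on $k$, then $X_0$ has input convergence and angle convergence.*
2. *Otherwise it has neither. Moreover, $\mathcal R(X_\ell)\ge2$ for all $\ell$, and $\mathcal R(X_\ell)\to\infty$.*

Only the input depends on $k$. Each instance is a ball of inputs, so discarding a null set does not remove the difficulty.

**Corollary 1.** *For the layer of Theorem 1, with $\epsilon$ rational:*

1. *No algorithm decides input convergence or angle convergence for rational inputs. This holds even under the promise that all inputs within row-wise distance $1$ have the same answer.*
2. *There is no total computable function $\ell^*$ such that every rational $X_0$ with input convergence satisfies $\mathcal R(X_\ell)\le1$ for some $\ell\le\ell^*(X_0)$.*

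Proposition 1 applies to the same $A$ and $H$. Normalization therefore turns an explicit exponential rate into a convergence time with no computable bound.

## 4 Does Symmetry Help?

In Theorem 1, $H$ is not symmetric and we impose no symmetry on $A$. Symmetry often simplifies dynamics: a symmetric threshold network, for example, always reaches a cycle of length at most two (Goles and Olivos, 1980). The residual stream, however, can store unbounded counts, and these are enough for computation.

**Theorem 2.** *Let $\epsilon=0$. There exist $n$, a symmetric rational $n\times n$ matrix $E$ with $E\mathbf 1=0$, and $\delta_0>0$ with the following property.*

*For each rational $\delta\in(0,\delta_0]$, the matrix $A=J+\delta E$ is positive, and there is a computable sequence $\xi^{(k)}\in\mathbb Q^n$ such that the following hold whenever $Hu=hu$ with $h>0$, $\|u\|=1$ and $Pu=u$.*

1. *Under (2), the input $h\,\xi^{(k)}u^\top$ has input and angle convergence if $\mathcal M$ halts on $k$, and neither otherwise.*
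2. *There are $w,\rho>0$, independent of $k$, such that the same holds for all inputs within row-wise distance $\rho$ of $h\,\xi^{(k)}u^\top$ if each layer is followed by the linear feed-forward map $X\mapsto XW$, where $W=uu^\top+w(I-uu^\top)$.*

In particular, we may take $H=I$. The obstacle in the proof is that symmetry forces each test of a counter to push back on the instructions that modify it, and these pushes accumulate. We arrange the computation so that all registers are emptied equally often. The accumulated pushes then cancel up to a bounded, known term.

The symmetric matrix in Theorem 2 must have a negative eigenvalue, although that eigenvalue can be arbitrarily close to zero.

**Proposition 2.** *Let $\epsilon,H,h,u$ be as in Theorem 2, and let $A$ be rational, symmetric and positive semidefinite. Then input convergence of $h\,\xi u^\top$ under (2) is decidable from $A$ and $\xi\in\mathbb Q^n$.*

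## 5 Discussion

The spectral theory of Dovonon et al. has no extension to Pre-LN layers that is both complete and computable. A large spectral gap does not change this. Neither does a nonnegative spectrum alone, or symmetry alone. Symmetry together with a nonnegative spectrum does restore decidability on the collinear inputs of Proposition 2. We do not know whether it does so for all inputs.

Our results are worst-case statements about exact arithmetic and unbounded depth. They do not address typical inputs to trained models, or the problem of deciding whether a layer oversmooths almost every input. Theorem 1 uses rank-one weights. Theorem 2 permits full-rank weights but needs $\epsilon=0$, and its open-set version uses a contracting feed-forward map. Rank collapse, the third measure of Dovonon et al., occurs in both outcomes of our constructions. Its decidability remains open, as does the Post-LN case.

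# Appendix

## A Proofs

We index layers by $t$ from here on. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

### A.1 Proposition 1 and Lemma 1

**Proof of Proposition 1.** The matrices $J$, $E$ and $I-J-E$ are complementary projections, on whose ranges $A$ acts as $1$, $\delta$ and $0$. By induction,

$$X_t=X_0+h^{-1}\big[((1+h)^t-1)J+((1+\delta h)^t-1)E\big]X_0vu^\top.$$

Thus $\|(I-J)X_t\|_2=O((1+\delta h)^t)$, while $\|JX_t\|_2$ has order $(1+h)^t$ if $JX_0v\ne0$. ∎

**Proof of Lemma 1.** We have $P(\xi_iu+z_i)=\xi_iu+Pz_i$ with $Pz_i\perp u$, and $v^\top P(\xi_iu+z_i)=h\xi_i+b^\top z_i$. Hence $H\,\mathsf{LN}(\xi_iu+z_i)=h\varphi_i(\xi_i)u$. ∎

### A.2 Computing with Inexact Signs

Theorem 1 rests on a simulation that tolerates the difference between $\varphi_i$ and the sign function. Fix an integer $\Gamma\ge1$. A *relay network* is a recursion

$$y_{t+1}=y_t+c+\sum_{j=1}^N R_j\,[g_j(y_t)]+e_t, \tag{3}$$

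with rational vectors $c,R_j$ and rational linear forms $g_j$. The symbol $[a]$ denotes an inexact *reading* of $\operatorname{sgn}a$. In a *$\theta$-run*, the readings and errors may be chosen arbitrarily at each step, subject to

$$-1\le[a]\le\Gamma,\qquad |[a]-\operatorname{sgn}a|\le\frac{\theta}{1+|a|},\qquad \|e_t\|_\infty\le\min\Big\{\frac1{16},\frac\theta{1+t}\Big\}. \tag{4}$$

Each coordinate moves at a speed bounded independently of $\theta$ and of the forms $g_j$. Any finite run extends to an infinite one by using exact signs and $e_t=0$.

**Lemma 2.** *There are a relay network and a rational linear form $F$, depending only on $\Gamma$ and $\mathcal M$, with the following property. For all $\theta,\Phi\ge1$ there is a computable map from $k$ to a rational initial state such that every infinite $\theta$-run from that state satisfies*

$$\inf_tF(y_t)=-\infty\ \text{ if $\mathcal M$ halts on $k$},\qquad \inf_tF(y_t)\ge\Phi\ \text{ otherwise}.$$

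We let a clock alternate the roles of two registers, as in Branicky (1995) and Graça et al. (2008). The errors allowed by (4) need not be summable, so we also enlarge the unit of measurement at every machine step.

**Proof.** Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\Gamma,\theta,\mathcal M$. We omit $e_t$ when displaying update rules.

**Step 1: maxima.** Call a function *piecewise linear* if it is built from the coordinates by rational linear combinations and maxima. It suffices to prove the lemma with piecewise linear $g_j$ and $F$.

Indeed, let $a,a'$ be linear forms in the existing coordinates, each changing by at most an integer $\Lambda$ per step. Add a coordinate $U$, initially $\max(a,a')$, with rule

$$U\leftarrow U+(2\Lambda+1)\big([a-U]+[a'-U]+1\big).$$

If $U-\max(a,a')\ge8\theta$, the last factor is at most $-3/4$. If $U-\max(a,a')\le-8\theta$, it is at least $7/8$, because every reading is at least $-1$. In both cases $U$ moves in the direction of the maximum by more than $\Lambda$. All speeds are bounded, so $U=\max(a,a')+O(1)$ at all times.

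Apply this to each maximum, starting with the innermost. We obtain linear forms that track the given functions within $O(1)$, in a network that does not depend on $\theta$. A reading of $a+O(1)$ is a reading of $a$ with a larger constant $\theta$. The bounded error in $F$ is absorbed by increasing $\Phi$.

**Step 2: one machine step.** Write a configuration as an integer vector $\mathbf c=(j,c_1,c_2)$, where $j\ge0$ is the state. Let $j=0$ be the halting state, in which the configuration stays fixed. A step adds a vector $\Delta_\lambda$ that depends only on the *case* $\lambda$, meaning the state and the set of zero counters.

For $w=(r,w_1,w_2,w_3)$ and a case $\lambda$ with state $j$, put

$$\mu_\lambda(w)=\min\big\{w_1-(j-\tfrac12)r,\ (j+\tfrac12)r-w_1,\ \pm(w_2-\tfrac r2),\ \pm(w_3-\tfrac r2)\big\},$$

with the plus sign for a counter that is nonzero in $\lambda$. Let $\alpha=1/(4\Gamma)$ and define

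$$G(w)=(1+\alpha)\Big(w+\sum_\lambda\min\{r,\max(0,4\mu_\lambda(w))\}\,(0,\Delta_\lambda)\Big).$$

This map is piecewise linear and hence Lipschitz.

Suppose $w=r(1,\mathbf c+\mathbf d)$ with $r>0$ and $\|\mathbf d\|_\infty\le1/4$. Then $\mu_\lambda\ge r/4$ for the case of $\mathbf c$, and $\mu_\lambda\le-r/4$ for every other case. If $\mathbf c^+$ is the next configuration, it follows that

$$G(w)=(1+\alpha)\,r\,(1,\mathbf c^++\mathbf d). \tag{5}$$

**Step 3: the clock.** The network has scalar coordinates $p,q$ and registers $w,w'\in\mathbb R^4$. Its rules, applied coordinatewise to the registers, are

$$\begin{aligned}
p&\leftarrow p+[q],\\
q&\leftarrow q-[p]+\alpha[q],\\
w&\leftarrow w+[\min(G(w')-w,\,p)]-[\min(w-G(w'),\,p)],\\
w'&\leftarrow w'+[\min(G(w)-w',\,-p)]-[\min(w'-G(w),\,-p)].
\end{aligned}$$

Start at $t_0=0$ with $p=0$ and $q=S_0$ large. Let $t_{m+1}$ be the first time after $t_m$ at which $(-1)^mp\le0$. Call $[t_m,t_{m+1})$ *phase $m$*, and put $S_m=(-1)^mq_{t_m}$.

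Consider an even phase with $S=S_m$ large. It starts with $0\le p\le\Gamma+1$. By (4) and $\alpha\Gamma=1/4$:

- when $|q|\ge16\theta$, the coordinate $p$ moves by at least $1/2$ in the direction $\operatorname{sgn}q$;
- when $p\ge16\theta$, the coordinate $q$ decreases by at least $1/2$.

So $p$ exceeds $16\theta$ after $O(1)$ steps. Then $q$ falls to $16\theta$ in a number of steps of order $S$, by which time $p=\Omega(S)$. Next $q$ crosses $[-16\theta,16\theta]$ in $O(1)$ steps. Then $p$ falls to $16\theta$ in a number of steps of order $S$, by which time $-q=\Omega(S)$. The phase ends $O(1)$ steps later.

This description shows that, over the phase,

$$\sum_t\Big(\frac1{1+|p_t|}+\frac1{1+|q_t|}+\|e_t\|_\infty\Big)=O(\log S). \tag{6}$$

Let $n_+$ and $n_-$ count the steps with $q>0$ and $q<0$. Sum the rule for $p$ over the phase, and sum the rule for $q$ before and after its sign change. By (6),

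$$n_+-n_-=O(\log S),\quad S=(1-\alpha)n_++O(\log S),\quad S_{m+1}=(1+\alpha)n_-+O(\log S).$$

Thus $S_{m+1}=\frac{1+\alpha}{1-\alpha}S_m+O(\log S_m)$. Odd phases are identical with signs reversed, since from the first condition in (4) we used only $|[a]|\le\Gamma$. For large $S_0$, induction gives

$$(1+2\alpha)^mS_0\le S_m\le2^mS_0,\qquad t_{m+1}-t_m\ge2S_m. \tag{7}$$

**Step 4: the registers.** In an even phase, both arguments in the rule for $w'$ are at most $-|p|$. Both readings are therefore $-1+O(1/(1+|p|))$. By (6), $w'$ moves by $O(\log S_m)$ in total. Call it the *source* register, and let $\mathbf w_m$ be its value at time $t_m$. Throughout the phase, $G(w')=G(\mathbf w_m)+O(\log S_m)$.

Except during the first and last $O(1)$ steps, $p\ge16\theta$. At these times, any coordinate of $w$ that is at least $16\theta$ from its target in $G(w')$ moves toward it by at least $1$. Suppose that

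$$\|w_{t_m}-G(\mathbf w_m)\|_\infty\le S_m. \tag{8}$$

By (7), $w$ has time to reach an $O(\log S_m)$ neighborhood of $G(\mathbf w_m)$, and it stays in such a neighborhood until the phase ends. In odd phases the registers exchange roles. In either case, (8) for the register being written implies

$$\mathbf w_{m+1}=G(\mathbf w_m)+O(\log S_m). \tag{9}$$

**Step 5: accumulated error.** Let $\mathbf c_m$ be the configuration after $m$ steps on input $k$, so $\|\mathbf c_m\|_\infty=O(k+m+1)$. For a large integer $C$, independent of $k$, take

$$r_0=C(k+1)^2,\qquad S_0=r_0^2,$$

and start both registers at $r_0(1,\mathbf c_0)$. We claim that

$$\mathbf w_m=r_m(1,\mathbf c_m+\mathbf d_m),\qquad \|\mathbf d_m\|_\infty\le\tfrac14,\qquad (1+\tfrac\alpha2)^m\le\frac{r_m}{r_0}\le(1+\tfrac{3\alpha}2)^m.$$

Assume this through phase $m$. Then

$$\frac{\log S_m}{r_m}\le\varepsilon_m:=\frac{m+2\log r_0}{r_0(1+\alpha/2)^m},\qquad \sum_{i\ge0}(k+i+1)\varepsilon_i=O\Big(\frac{(k+1)\log r_0}{r_0}\Big).$$

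The last quantity tends to zero as $C\to\infty$, uniformly in $k$.

The register being written starts at $\mathbf w_{m-1}+O(\log S_{m-1})$, or at $\mathbf w_0$ if $m=0$. Its distance from $G(\mathbf w_m)$ is thus $O((k+m+1)r_m)$. For large $C$ this is at most $r_0^2(1+2\alpha)^m\le S_m$, so (8) holds. Equations (5) and (9) give

$$r_{m+1}=(1+\alpha+O(\varepsilon_m))r_m,\qquad \mathbf d_{m+1}=\mathbf d_m+O((k+m+1)\varepsilon_m).$$

Since $\mathbf d_0=0$, the bound on the sum proves the claim for large $C$.

Finally, let $F=\max(w_1-r/2,\ w_1'-r'/2)$, where $r,r'$ are the first coordinates of the two registers. If $\mathcal M$ never halts, the source register gives

$$F\ge r_m/4-O(\log S_m)\ge r_0/8\ge\Phi$$

throughout phase $m$. If $\mathcal M$ halts, then for all large $m$ both registers encode state $0$ at time $t_{m+1}$. At those times $F\le-r_m/8\to-\infty$. ∎

### A.3 Theorem 1 and Corollary 1

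We can now embed the relay network in a Pre-LN layer.

**Proof of Theorem 1.** Put $\kappa=\|b\|/h$ and $f(a)=(a+\kappa)/\sqrt{a^2+1}$. The function $f$ tends to $\pm1$ at $\pm\infty$. Its maximum is $\gamma=\sqrt{1+\kappa^2}>1$, attained at $a_0=1/\kappa$.

Take the network and form $F$ of Lemma 2 for $\Gamma=\lceil\gamma\rceil+1$. Add a coordinate $\tau$ with rule $\tau\leftarrow\tau+1$. Let $D$ be the resulting dimension, and let the integer $\Lambda\ge1$ bound the speed of every coordinate.

**Step 1: the attention matrix.** We give each token $i$ a linear form $L_i$ on $\mathbb R^D$ and a vector $R_i\in\mathbb Q^D$. These are the rows of a matrix $L$ and the columns of a matrix $R$.

| Tokens | Form $L_i$ | Column $R_i$ |
|---|---|---|
| $N$ readers | $g_j$ | $R_j$ from (3) |
| $D+2$ pinned tokens | $\tau$, $-\tau$, and $(2\Lambda+2)\tau+y^{a}$ for each coordinate $y^a$ | chosen below |
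| $n_0$ anchors | $0$ | $0$ |
| $n_1$ ballast tokens | $-\tau$ | $0$ |
| $n_2$ flags | $F$ | $0$ |
| one further token | minus the sum of all other forms | $0$ |

Set $\sigma_i=-1$ for the pinned token with form $-\tau$, and $\sigma_i=1$ for the other pinned tokens. The $D+2$ vectors $(L_i,1,\sigma_i)$ of the pinned tokens are linearly independent. To see this, subtract $(\tau,1,1)$ from the last $D$ of them. This leaves the independent forms $(2\Lambda+1)\tau+y^a$ followed by two zeros, and the pairs $(1,1)$ and $(1,-1)$ are independent.

We can therefore solve for rational pinned columns such that

$$RL=I,\qquad R\mathbf 1=0,\qquad \sum_{i\text{ pinned}}\sigma_iR_i=c. \tag{10}$$

Set $E=LR$. Since also $\mathbf 1^\top L=0$, we have $E^2=E$ and $E\mathbf 1=E^\top\mathbf 1=0$.

Next we choose the numbers of tokens. For some $\eta\in(0,1)$, the probability vector $\pi$ proportional to $(1,\gamma,\frac{\gamma-1}{2\gamma})$ satisfies

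$$\pi_0\gamma-\pi_1+\pi_2>6\eta,\qquad \pi_0\gamma-\pi_1-\pi_2<-6\eta,\qquad \pi_0-\pi_1+\pi_2\gamma<-6\eta. \tag{11}$$

Take $n_0,n_1,n_2$ large and approximately in these proportions. Then (11) holds with $\pi_j=n_j/n$, and the remaining $N+D+3$ tokens make up a fraction at most $\eta/\Gamma$.

Choose $\delta_0<1$ with $\delta_0\Gamma\|E\|_\infty\le\min\{\eta,1/(2n)\}$. Then $A$ is positive for every $\delta\in(0,\delta_0]$.

**Step 2: the mean response.** Choose $a_1>a_0$ such that $f(a)\le1+\eta$ for $|a|\ge a_1$. We will place every $z_i$ within distance $2$ of $Zb/\|b\|$, for a large integer $Z$.

As $Z\to\infty$ we have $\beta_i/Z\to\kappa$ and $\rho_i/Z\to1$, so $\varphi_i(Za)\to f(a)$ uniformly in $a$ and $z_i$. Since $f$ is uniformly continuous, we can fix $Z>h\Gamma/a_0$ such that $\beta_i>0$ and

$$|\varphi_i(\xi)-f(a)|\le\eta\quad\text{whenever }|\xi-Za|\le2+h\Gamma.$$

It follows from this and the formula for $\varphi_i$ that

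$$-1\le\varphi_i\le\gamma+\eta\le\Gamma,\qquad |\varphi_i(\xi)-\operatorname{sgn}\xi|\le(\beta_i+\rho_i)/|\xi|. \tag{12}$$

For an initial state $y_0$ specified in Step 3, let row $i$ of $X^{(k)}$ be a rational vector within distance $1$ of

$$(Za_0+\delta hL_iy_0)\,u+Zb/\|b\|.$$

These entries are algebraic, so such a vector can be computed from $y_0$.

Take any $X_0$ allowed by the theorem. Let $s_t$ be the vector of responses in Lemma 1, with mean $\bar s_t$. Define

$$\omega_0=Za_0,\qquad \omega_{t+1}=\omega_t+h\bar s_t,\qquad y_{t+1}=y_t+Rs_t.$$

Since $A=J+\delta LR$, Lemma 1 gives the exact identity

$$\xi_{i,t}=\omega_t+\delta hL_iy_t+o_i, \tag{13}$$

where $|o_i|\le2$ and $o_i$ does not depend on $t$.

Suppose all ballast responses are within $\eta$ of $-1$. The three inequalities in (11) then give three facts. In each, the tolerances and the remaining tokens cost at most $3\eta$.

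- **(i)** If $|\omega_t-Za_0|\le h\Gamma$ and all flag responses are within $\eta$ of $1$, then $\bar s_t\ge3\eta$.
- **(ii)** If all flag responses are within $\eta$ of $-1$, then $\bar s_t\le-3\eta$.
- **(iii)** If $|\omega_t|\ge Za_1$, then $\bar s_t\le-3\eta$.

**Step 3: the tokens run the network.** By (12) and (13), there is $\theta_0\ge1$, independent of $y_0$ and of the allowed perturbation, such that

$$|\omega_t|\le Za_1+h\Gamma\quad\Longrightarrow\quad |s_{i,t}-\operatorname{sgn}(L_iy_t)|\le\frac{\theta_0}{1+|L_iy_t|}\ \text{ for all }i. \tag{14}$$

Put $\theta=2(1+\|R\|_\infty)\theta_0$ and $\Phi=\theta/\eta$. Take the initial state that Lemma 2 assigns to $k$. Complete it to $y_0$ by setting $\tau_0=T$, an integer larger than $8\theta$, than $\Phi$, and than the absolute value of every other coordinate.

Let $t^*\le\infty$ be the first time at which $\omega_t<-Za_1$. We claim that, for every finite $t\le t^*$,

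$$|\omega_t|\le Za_1+h\Gamma,\qquad \tau_t\ge T+t/2,\qquad \|y_t\|_\infty\le T+\Lambda t. \tag{15}$$

This holds at $t=0$. If it holds at time $t$, every pinned token has $\sigma_iL_iy_t\ge T+t/2$. By (10), the step $y_t\mapsto y_{t+1}$ has the form (3) with

$$e_t=\sum_{i\text{ pinned}}R_i(s_{i,t}-\sigma_i).$$

By (14), $\|e_t\|_\infty\le\theta/(2+2T+t)$. Thus (4) holds at this step, and the last two bounds in (15) persist.

The ballast responses are within $\eta$ of $-1$ by (14). Since $\omega$ moves by at most $h\Gamma$ per step, (iii) preserves its upper bound. Its lower bound follows from the definition of $t^*$. This proves (15), and shows that $y_t$ is a $\theta$-run up to time $t^*$.

**Step 4: $\mathcal M$ does not halt.** Lemma 2 gives $F(y_t)\ge\Phi$ up to time $t^*$, so the flag responses are within $\eta$ of $1$. By (i), $\omega_t$ never falls below $Za_0-h\Gamma>0$. Hence $t^*=\infty$.

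Since $\mathbf 1^\top L=0$, equations (13) and (15) bound the mean token independently of $t$ and $T$. The pinned tokens with forms $\tau$ and $-\tau$ differ along $u$ by at least $2\delta h(T+t/2)-4$. Thus $\mathcal R(X_t)\to\infty$. Taking $T$ above one further constant ensures $\mathcal R(X_t)\ge2$ for all $t$. The cosine between these two tokens tends to $-1$, which excludes angle convergence.

**Step 5: $\mathcal M$ halts.** Suppose $t^*=\infty$. Then $\inf_tF(y_t)=-\infty$. As $F$ moves at bounded speed, the flag responses are within $\eta$ of $-1$ on arbitrarily long intervals. By (ii), this contradicts the bound on $\omega$ in (15). So $t^*$ is finite.

At time $t^*$, fact (iii) applies. Hence $\omega$ decreases, and every $\xi_i$ decreases by at least

$$h(3\eta-\delta\Gamma\|E\|_\infty)\ge2h\eta.$$

A negative response requires $\xi_i<0$, and $\varphi_i$ is increasing on $(-\infty,0]$. So the ballast responses remain within $\eta$ of $-1$, and (iii) applies at every later step.

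Consequently every $\xi_{i,t}\to-\infty$ and $s_t\to-\mathbf 1$. Therefore $X_t/t\to-h\mathbf 1u^\top$, which gives input and angle convergence. ∎

**Proof of Corollary 1.** An algorithm as in part 1, applied to $X^{(k)}$, would decide whether $\mathcal M$ halts on $k$.

Given $\ell^*$ as in part 2, compute the layers from $X^{(k)}$ up to $\ell^*(X^{(k)})$. Their entries are real algebraic numbers, so each ratio can be compared with $1$ exactly. By Theorem 1, one of these ratios is at most $1$ if and only if $\mathcal M$ halts. ∎

### A.4 Theorem 2 and Proposition 2

If $X_t=h\,\xi_tu^\top$ and $\epsilon=0$, the update (2) becomes

$$\xi_{t+1}=\xi_t+A\operatorname{sgn}(\xi_t). \tag{16}$$

Other symbols introduced below are local to this subsection.

**Proof of Theorem 2.**

**Step 1: a machine with balanced tests.** We simulate $\mathcal M$ with four registers $c_0,\dots,c_3$ arranged in a cycle. Initially $c_0$ is empty, $c_1$ and $c_2$ hold the counters of $\mathcal M$, and $c_3$ holds a reserve of value $0$.

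A *pour* moves the contents of the register after the empty one into the empty one, a unit at a time. It ends when a test finds its source to be zero, and the source then takes the role of the empty register. Three consecutive pours move the two counters and the reserve. During them, the finite control notes which counters were zero. It then performs one step of $\mathcal M$ and increases the reserve so that the total contents grow by exactly $3$.

Represent this program by a finite directed graph, subdividing any self-loops. Each state has one *default edge* and at most one *zero edge*, which is taken if a specified register is zero. Edges add fixed integers to the registers. The halting state has only a default edge, called $e_H$.

Let $m$ be the vector counting the uses of each edge. Let $C_i$ list the changes that the edges make to register $i$, and let $Z_i$ be the indicator vector of its zero edges. Put

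$$\tilde Z_i=Z_i-Z_0,\qquad \tilde C=\sum_iC_i-4Z_0.$$

Zero edges are taken in the cyclic order of the registers, and the total contents grow by $3$ every three pours. Hence $\tilde Z_i^\top m$ and $\tilde C^\top m$ are bounded by an absolute constant on all these runs. After enlarging the finite control, we may assume that the current state records their values.

Define the symmetric matrix

$$S=\sum_i\big(\tilde Z_iC_i^\top+C_i\tilde Z_i^\top\big)+4Z_0Z_0^\top.$$

Expanding gives

$$Sm=\sum_iZ_i\,(C_i^\top m)+\psi,\qquad \psi=\sum_iC_i\,(\tilde Z_i^\top m)-Z_0\,(\tilde C^\top m). \tag{17}$$

The integer vector $\psi$ depends only on the current state $j$, so we write it as $\psi(j)$.

**Step 2: a symmetric network.** Take one unit for each edge, and a clock unit $*$. Unit $e$ has a value $x_e$ and *fires* when $x_e>0$. The values evolve by $x\leftarrow x+M\sigma$, where $\sigma$ indicates the firing units. Thus $x=x^0+Mm$, where $m$ counts firings.

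Let $B$ be the incidence matrix of the graph, with $+1$ at the head of each edge and $-1$ at its tail. Extend $B$ and $S$ by zeros at $*$. Let $\nu_e$ be $1$ on zero edges, $2$ on default edges and $-1$ at $*$. Set

$$M=-KB^\top B-\tfrac14\nu\nu^\top-S+\mathbf e_*\mathbf e_*^\top,\qquad K=1+2\max_j\|\psi(j)\|_\infty,$$

where $\mathbf e_*$ is the coordinate vector of the clock. This matrix is symmetric.

Put $\phi=-\nu^\top m$. We want the following schedule.

- The clock fires at every step.
- If $\phi=0$ and the current state has a zero edge whose test succeeds, that edge fires, and $\phi$ stays $0$.
- In any other case with $\phi=0$, no edge fires, and $\phi$ becomes $1$.
- If $\phi=1$, the default edge of the current state fires, and $\phi$ returns to $0$.

Let $j_t$ be the current state, with indicator vector $o$. While the schedule is followed, $Bm$ is the change in $o$ and $C_i^\top m$ is the change in $c_i$. By (17), we can choose $x^0$ with entries in $\frac14\mathbb Z$, computably from $k$, so that $x_*=1+t-\phi/4$ and each edge $e$ from $j$ to $j'$ satisfies

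$$x_e=K(o_j-o_{j'}-1)+\psi_e(j)-\psi_e(j_t)+\begin{cases}\frac12+\frac\phi4-c_i&\text{for a zero edge testing }c_i,\\[2pt] \frac\phi2-\frac14&\text{for a default edge.}\end{cases}$$

If $j_t\ne j$, then $x_e\le-1/4$ by the choice of $K$. If $j_t=j$, only the last term remains. It is positive exactly when the schedule calls for $e$, because $\phi=1$ at a testing state implies $c_i\ge1$. By induction the schedule is followed, and every value has magnitude at least $1/4$.

**Step 3: positive attention.** Add one more unit with initial value $1$, and put

$$\hat M=\frac12\begin{pmatrix}M&M\mathbf 1\\ \mathbf 1^\top M&\|M\mathbf 1\|_1+2\end{pmatrix}.$$

Under $\hat x\leftarrow\hat x+\hat M\operatorname{sgn}\hat x$, the new unit grows by at least $1$ per step. The old units receive $\frac12M(\operatorname{sgn}x+\mathbf 1)=M\sigma$, as before.

We now use the standard device of pairing each unit with a mirror copy (compare Chazelle, 2012). Define

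$$E=\frac12\begin{pmatrix}\hat M&-\hat M\\-\hat M&\hat M\end{pmatrix}.$$

Let $n$ be its size, and take $\delta_0\|E\|_\infty\le1/(2n)$. Then $A=J+\delta E$ is symmetric, positive and stochastic, and $A(s,-s)=\delta(\hat Ms,-\hat Ms)$.

Let $Q$ be a common denominator of $\delta/4$ and the entries of $A$. To form $\xi^{(k)}$, start from $\delta(\hat x^0,-\hat x^0)$, add $\delta$ to the mirror of $e_H$, and add $1/(2Q)$ to every coordinate. Under (16), all coordinates remain in $(\mathbb Z+\frac12)/Q$, so

$$|\xi_{i,t}|\ge1/(2Q)\quad\text{for all }i,t. \tag{18}$$

Until $e_H$ fires, neither addition changes any sign. So (16) runs the network and its mirror.

If $\mathcal M$ never halts, $\mathbf 1^\top\xi_t$ is constant, while the added unit and its mirror tend to $+\infty$ and $-\infty$. Neither kind of convergence holds.

If $\mathcal M$ halts, then $e_H$ eventually fires with $x_{e_H}=1/4$. Its mirror is still positive at that time, so $\mathbf 1^\top\operatorname{sgn}\xi_t=2$. Whenever this sum is at least $2$, every coordinate increases by at least $2/n-\delta\|E\|_\infty\ge1/n$, and the sum cannot decrease. Thus all signs become positive and $\xi_t/t\to\mathbf 1$. This proves part 1.

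**Step 4: open sets.** Set

$$\mu=\frac h{4Q},\qquad C=\frac{2\|H\|_2}{\mu},\qquad w=\frac1{2+2C},\qquad \rho=\frac\mu{1+2C}.$$

Write the perturbed tokens as $(h\xi_{i,t}+d_{i,t})u+z_{i,t}$ with $z_{i,t}\perp u$, and let $\zeta_t=\max_i\|z_{i,t}\|$.

While all $|d_{i,t}|\le\mu$, (18) shows that each normalized token is within $2\zeta_t/\mu$ of $\operatorname{sgn}(\xi_{i,t})u$. Each attention output is then within $C\zeta_t$ of its unperturbed value. Hence

$$\zeta_{t+1}\le w(1+C)\zeta_t=\zeta_t/2,\qquad |d_{i,t+1}|\le|d_{i,t}|+C\zeta_t.$$

By induction, $\zeta_t\le2^{-t}\rho$ and $|d_{i,t}|\le(1+2C)\rho=\mu$ for all $t$. The perturbed orbit stays a bounded distance from the orbit in part 1, and both conclusions there are unaffected by bounded errors. ∎

**Proof of Proposition 2.** We use a quadratic energy, as is usual for symmetric threshold networks. Let $s=\operatorname{sgn}\xi_t$ and $s'=\operatorname{sgn}\xi_{t+1}$. By (16),

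$$s'^\top As'-s^\top As=(s'-s)^\top A(s'-s)+2(s'-s)^\top(\xi_{t+1}-\xi_t).$$

The first term is nonnegative. The second is positive if $s'\ne s$, since the sign function is nondecreasing. So a sign vector never recurs after it has been left, and there are fewer than $3^n$ changes.

Between changes, $\xi_t$ moves with constant rational velocity. We can therefore compute the next change, or determine that there is none. After the last change, $\xi_t=a+ta'$ for computed rational vectors $a,a'$. Input convergence holds exactly when $a'$ is a nonzero multiple of $\mathbf 1$, or when $a'=0$ and $a$ is a nonzero multiple of $\mathbf 1$. ∎
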